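# Regret of SafeSearch for Multi-Agent Source Seeking: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ji, Zhu and Du state that their SafeSearch algorithm has cumulative regret $O(\sqrt K\log K)$. We show that the statement is false as printed: on a $6\times6$ grid satisfying their assumptions, the regret is linear with probability above $0.999$. We then give a short proof of a corrected theorem, for a class of confidence parameters that includes the ones their proof uses. Almost surely, the unchanged algorithm obeys the bound exactly when it eventually certifies a configuration as good as the safe optimum. With one added rule, which revisits rarely visited points, the bound holds almost surely for every exploration schedule they allow, provided the sources are reachable through strictly safe points. No safe algorithm can dispense with this strictness in general. The proof uses one least-squares estimate and a pigeonhole count.

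**Keywords:** source seeking; bandit algorithm; safety constraint; forced exploration

## 1. Introduction

In source seeking, a team of agents uses noisy local measurements to find the largest values of an unknown field. Bandit methods suit this task because they need no concavity of the field. For instance, the authors in [2] steer the agents by coordinatewise upper confidence bounds and obtain sublinear regret.

When safety also depends on the field, the agents must learn where they may go. The authors in [3] handle a linear safety constraint by an initial phase of pure exploration. SafeOpt [4] grows a certified region from a safe seed, and the authors in [5] develop safe exploration for multi-agent coverage. For source seeking, Ji, Zhu and Du [1] proposed SafeSearch, which alternates optimistic search with scheduled exploration. Their Theorem 1 asserts a regret of $O(\sqrt K\log K)$. Its proof splits the regret into two terms. One is bounded by reference to [2], and the other through a longest-path distance that depends on the certified region. We know of no other proof.

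It should be noted that **this theorem cannot be proved as stated, because it is false**. The exploration rule favors positions that see many uncertified points. Unsafe points remain uncertified, so they can attract every exploration step (Proposition 2). We therefore prove a corrected statement, Theorem 1. Its first part identifies the runs of the unchanged algorithm on which the claimed bound holds. Its second part recovers the bound almost surely after two changes: a revisit rule is added, and the paths to the sources are required to be strictly safe. Proposition 3 shows that the second change is unavoidable.

The argument is short. Only $O(\sqrt K)$ of the first $K$ steps send an agent to a point it has rarely visited. At any other late search step, the confidence intervals at the chosen points are so narrow that the choice is exactly optimal among the certified ones. With the revisit rule, the same narrowness certifies the sources. We need no regret decomposition, sum of confidence widths, determinant bound or path distance, and we use no result of [1] or [2].

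The ingredients have earlier sources. Forced sampling goes back to Robbins [6]. Our rule adapts the forcing policy of Cowan and Katehakis [7], who also use the law of the iterated logarithm for almost sure regret bounds, and the square-root threshold appears in [8]. Combining optimism with a count of visits is the standard UCB argument [9]. The observation that a certified region which has stopped growing must contain the reachable points comes from the analysis of SafeOpt [4].

## 2. Problem Formulation and Preliminaries

### 2.1. Source Seeking under Safety Constraints

We use the model of [1]. There are $I$ agents, a set $\mathcal E$ of $N$ points, and an unknown field $\phi:\mathcal E\to\mathbb R_+$, also viewed as a vector. A point $s$ is *safe* for agent $i$ if $b_i\phi(s)\ge c$, where $b_i,c\in\mathbb R$ are known. It is *strictly safe* if $b_i\phi(s)>c$. A configuration $\mathbf p\in\mathcal E^I$ is safe if each $\mathbf p[i]$ is safe for agent $i$. Its value is

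$$F(\mathbf p)=\sum_{s\in\{\mathbf p[1],\dots,\mathbf p[I]\}}\phi(s)\in[0,B],\qquad B:=I\max_s\phi(s).$$

Let $\mathbf p^\star$ maximize $F$ over the safe configurations. The agents occupy $\mathbf p_k$ at time $k$, starting from a safe $\mathbf p_0$, and incur the regret $r_k=F(\mathbf p^\star)-F(\mathbf p_k)$.

### 2.2. Measurement and Estimation

An agent at $x$ measures the points of a set $\mathcal R(x)\subseteq\mathcal E$. Let $H(x)\in\mathbb R^{d\times N}$ select these coordinates, and write $H_{k,i}=H(\mathbf p_k[i])$. At time $k$, agent $i$ observes $\mathbf z_k[i]=H_{k,i}\phi+\mathbf n_k[i]$.

**Assumption 1.** *Each $\mathcal R(x)$ contains $x$ and at least one other point.*

**Assumption 2.** *The noises $\mathbf n_k[i]\sim\mathcal N(0,V[i])$ are independent, and $0\prec V[i]\preceq\bar v\,\mathbf I$.*

Starting from any $\widehat\phi_0$ and $\Sigma_0\succ0$, the agents run recursive least squares. In information form, it reads

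$$\begin{aligned}
\Sigma_{k+1}^{-1}&=\Sigma_k^{-1}+\sum_i H_{k,i}^\top V[i]^{-1}H_{k,i},\\
\Sigma_{k+1}^{-1}\widehat\phi_{k+1}&=\Sigma_k^{-1}\widehat\phi_k+\sum_i H_{k,i}^\top V[i]^{-1}\mathbf z_k[i].
\end{aligned}\tag{1}$$

We write $\sigma_k(s)^2=\Sigma_k(s,s)$, and count the visits of agent $i$ to $x$ by

$$m_k(i,x)=|\{j<k:\mathbf p_j[i]=x\}|.$$

## 3. Safety-Constrained Searching

### 3.1. The Confidence Bounds

The upper and lower confidence bounds are $\overline\mu_k=\widehat\phi_k+\beta_k\sigma_k$ and $\underline\mu_k=\widehat\phi_k-\beta_k\sigma_k$. We allow any parameters $\beta_k\ge0$ with

$$\beta_k^2/\log\log k\to\infty,\qquad \beta_k^2/\sqrt k\to0.\tag{2}$$

Condition (10) of [1] makes $\beta_k^2$ at least of order $\log k$, and the proof of Theorem 1 there takes it to be of exactly that order. All such choices satisfy (2).

The only outside theorem needed below is the law of the iterated logarithm [11]: almost surely, the sum of the first $m$ terms of an i.i.d. standard normal sequence is $O(\sqrt{m\log\log m})$.

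**Proposition 1.** *Under Assumption 2 and (2), however the positions are chosen from past observations:*

*(i) almost surely, $\underline\mu_k\le\phi\le\overline\mu_k$ at every point for all large $k$;*

*(ii) if $y\in\mathcal R(x)$ and $m_k(i,x)\ge1$, then $\overline\mu_k(y)-\underline\mu_k(y)\le2\beta_k\sqrt{\bar v/m_k(i,x)}$.*

*Proof.* For each pair $a=(i,x)$, draw independent standard normal vectors $\xi_{a,1},\xi_{a,2},\dots$ in advance. Use $V[i]^{1/2}\xi_{a,l}$ as the noise at the $l$-th visit of agent $i$ to $x$. This standard construction [10, Section 4.6] preserves the law of the process. Put $W_a(m)=\sum_{l\le m}\xi_{a,l}$ and $G_a=V[i]^{-1/2}H(x)$.

Fix $k$, and write $m_a=m_k(i,x)$, $e=\widehat\phi_k-\phi$ and $e_0=\widehat\phi_0-\phi$. Summing (1) gives

$$\Sigma_k^{-1}=\Sigma_0^{-1}+\sum_a m_aG_a^\top G_a,\qquad
\Sigma_k^{-1}e=\Sigma_0^{-1}e_0+\sum_aG_a^\top W_a(m_a),\tag{3}$$

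where the sums run over pairs with $m_a\ge1$. Let

$$Q=e^\top\Sigma_k^{-1}e,\qquad Z_k^2=e_0^\top\Sigma_0^{-1}e_0+\sum_a\|W_a(m_a)\|^2/m_a.$$

The second identity in (3), followed by Cauchy–Schwarz and the first identity, yields

$$Q=\langle\Sigma_0^{-1/2}e,\Sigma_0^{-1/2}e_0\rangle+\sum_a\Big\langle\sqrt{m_a}\,G_ae,\frac{W_a(m_a)}{\sqrt{m_a}}\Big\rangle\le\sqrt Q\,Z_k .$$

By Cauchy–Schwarz again,

$$|e(s)|\le\sigma_k(s)\sqrt Q\le\sigma_k(s)Z_k.\tag{4}$$

There are finitely many pairs and $m_a\le k$, so $Z_k^2=O(\log\log k)$ almost surely. Hence $Z_k\le\beta_k$ for large $k$, which proves (i).

For (ii), let $a=(i,x)$ and let $w$ be column $y$ of $\Sigma_k$. By (3),

$$\sigma_k(y)^2=w^\top\Sigma_k^{-1}w\ge m_a\|G_aw\|^2\ge m_aw(y)^2/\bar v=m_a\sigma_k(y)^4/\bar v .$$

Thus $\sigma_k(y)^2\le\bar v/m_a$. □

### 3.2. Certification and Search

The *certified region* of agent $i$ starts as $\mathcal S_0[i]=\{\mathbf p_0[i]\}$ and grows by

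$$\mathcal S_{k+1}[i]=\mathcal S_k[i]\cup\{s:b_i\underline\mu_{k+1}(s)\ge c\}.\tag{5}$$

Let $\mathcal S_k=\prod_i\mathcal S_k[i]$, and let $\overline F_k$ denote $F$ with $\overline\mu_k$ in place of $\phi$. A *search step* chooses

$$\mathbf p_{k+1}\in\arg\max_{\mathbf p\in\mathcal S_k}\overline F_k(\mathbf p).\tag{6}$$

The sets $\mathcal S_k$ increase inside a finite set, so they equal some $\mathcal S_\infty$ from a finite random time on. We denote the best value ever certified by

$$F_\infty=\max_{\mathbf p\in\mathcal S_\infty}F(\mathbf p).$$

## 4. Development of the Corrected Guarantee

### 4.1. Measurable Paths

In [1], a *measurable path* is a sequence of safe configurations ending at $\mathbf p^\star$. Each term differs from its predecessor and lies in the predecessor's range, where $\mathcal R(\mathbf p)=\prod_i\mathcal R(\mathbf p[i])$, but not in the range of any earlier term.

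**Assumption 3.** *Every safe configuration is the start of a measurable path.*

The corrected theorem uses the following variant.

**Assumption 3′.** *For each agent $i$ there are points $\mathbf p_0[i]=x_0,x_1,\dots,x_n=\mathbf p^\star[i]$ such that, for $1\le l\le n$, the point $x_l$ lies in $\mathcal R(x_{l-1})$ and is strictly safe for agent $i$.*

Assumption 3 implies Assumption 3′ whenever no point satisfies $b_i\phi(s)=c$ exactly.

### 4.2. SafeSearch and the Revisit Rule

Fix exploration times $\Gamma=\{\gamma_1<\gamma_2<\cdots\}$. At step $k$, **SafeSearch** [1, Algorithm 1] measures at $\mathbf p_k$ and performs the updates (1) and (5). It then moves by (6) if $k\notin\Gamma$, and otherwise by

$$\mathbf p_{k+1}[i]\in\arg\max_{x\in\mathcal S_k[i]}|\mathcal R(x)\setminus\mathcal S_k[i]|.\tag{7}$$

Theorem 1 of [1] asserts that Assumptions 1–3 and the condition

$$t\le\sqrt{\gamma_t}\log\gamma_t\tag{8}$$

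imply

$$\sum_{k=0}^Kr_k\le O(\sqrt K\log K).\tag{9}$$

We need (8) only for large $t$. It gives $g(K):=|\Gamma\cap[0,K]|\le\sqrt K\log K+O(1)$.

Our amendment is a single instruction.

> **Revisit rule.** If some $x\in\mathcal S_k[i]$ has $m_k(i,x)<\sqrt k$, then agent $i$ takes such an $x$ as $\mathbf p_{k+1}[i]$, overriding (6) or (7).

**Remark 1.** The indices in (6) and (7) are those of [1, (13), (17)]. The algorithm there can also be read as using $\mathcal S_{k+1}$ and $\overline\mu_{k+1}$. Since $m_{k+1}\ge m_k$, the proofs below cover that reading after a shift of index.

### 4.3. Performance Analysis

Throughout this subsection, Assumptions 1–2 and (2) are in force. Call step $k$ *undersampled* if $m_k(i,\mathbf p_{k+1}[i])<\sqrt k$ for some $i$, and *well sampled* otherwise. Every step at which the revisit rule acts is undersampled.

**Lemma 1.** *At most $IN(\sqrt K+2)$ steps $k<K$ are undersampled.*

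*Proof.* Fix $(i,x)$. If $k$ is the $l$-th step with $\mathbf p_{k+1}[i]=x$, then $m_k(i,x)\ge l-2$. So this pair can make a step $k<K$ undersampled only when $l<\sqrt K+2$. There are $IN$ pairs. □

**Lemma 2.** *Almost surely, there is a finite $k_0$ such that every well sampled step $k\ge k_0$ has the following properties.*

*(i) With or without the revisit rule, $F(\mathbf p_{k+1})=F_\infty$ if $k\notin\Gamma$.*

*(ii) With the revisit rule and Assumption 3′, $\mathbf p^\star\in\mathcal S_k$.*

*Proof.* Put $\varepsilon_k=2\sqrt{\bar v}\,\beta_kk^{-1/4}$, which tends to zero by (2). Choose $k_0\ge1$ so that, for all $k\ge k_0$:

- $\mathcal S_k=\mathcal S_\infty$ and $\underline\mu_k\le\phi\le\overline\mu_k$;
- $I\varepsilon_k$ is smaller than every positive difference of two values of $F$;
- $|b_i|\varepsilon_k\le b_i\phi(y)-c$ whenever $y$ is strictly safe for agent $i$.

For such $k$, Proposition 1(ii) shows that

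$$m_k(i,x)\ge\sqrt k\ \Longrightarrow\ \overline\mu_k\text{ and }\underline\mu_k\text{ are within }\varepsilon_k\text{ of }\phi\text{ on }\mathcal R(x).\tag{10}$$

(i) The step follows (6), and (10) applies to each $x=\mathbf p_{k+1}[i]$. Since $x\in\mathcal R(x)$,

$$F(\mathbf p_{k+1})\le F_\infty\le\max_{\mathcal S_k}\overline F_k=\overline F_k(\mathbf p_{k+1})\le F(\mathbf p_{k+1})+I\varepsilon_k .$$

The choice of $k_0$ forces $F(\mathbf p_{k+1})=F_\infty$.

(ii) The revisit rule did not act, so (10) applies to every $x\in\mathcal S_k[i]$. If $y\in\mathcal R(x)$ is strictly safe for agent $i$, then $b_i\underline\mu_k(y)\ge b_i\phi(y)-|b_i|\varepsilon_k\ge c$, and hence $y\in\mathcal S_k[i]$. Following the path of Assumption 3′ from $\mathbf p_0[i]\in\mathcal S_k[i]$ gives $\mathbf p^\star[i]\in\mathcal S_k[i]$. □

**Theorem 1.** *Under Assumptions 1–2 and conditions (2) and (8), the following hold almost surely.*

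*(i) SafeSearch, with or without the revisit rule, satisfies*

$$\sum_{k=0}^Kr_k=(K+1)\big(F(\mathbf p^\star)-F_\infty\big)+O(\sqrt K\log K).$$

*Thus (9) holds if $F_\infty\ge F(\mathbf p^\star)$, and the regret grows linearly otherwise.*

*(ii) With the revisit rule and Assumption 3′, there is a finite random $T$ such that, for all $K$,*

$$\sum_{k=0}^K\max\{r_k,0\}\le B\big(g(K)+IN\sqrt K+T\big).$$

*In particular, (9) holds.*

*Proof.* Let $T=k_0+2IN+1$. By Lemmas 1 and 2(i), $F(\mathbf p_k)=F_\infty$ at all but at most $g(K)+IN\sqrt K+T$ of the times $k\le K$. Since $0\le F\le B$, this proves (i).

Lemma 1 also shows that some step $k\ge k_0$ is well sampled. In case (ii), Lemma 2(ii) then gives $F_\infty\ge F(\mathbf p^\star)$. So $r_k\le0$ outside the exceptional times, and $r_k\le B$ at those times. □

**Remark 2.** Replacing $T$ by its $(1-\delta)$-quantile gives a deterministic bound that holds for all $K$ with probability at least $1-\delta$. This constant depends on the instance, and we do not estimate it. For the schedules $\gamma_t=\lfloor t^\rho\rfloor$, $\rho\ge2$, suggested in [1], part (ii) gives $O(\sqrt K)$, without the logarithm.

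**Remark 3.** If $g(k)/\beta_k^2\to\infty$, the repair can be confined to the exploration times. Omit the revisit rule, and replace (7) by letting each agent cycle through its certified points. Then $m_k(i,x)\ge g(k)/N-O(1)$ for all $x\in\mathcal S_\infty[i]$, so the widths in Proposition 1(ii) tend to zero on $\mathcal R(x)$. The argument of Lemma 2(ii) now applies at every large $k$, and the rest of the proof is unchanged. This covers $\gamma_t=\lfloor t^\rho\rfloor$, $\rho\ge2$, with $\beta_k^2$ of order $\log k$.

**Remark 4.** Both repairs use only certified points, so safety still follows from valid lower bounds. Explicitly, let $M=INd$. By the Gaussian tail bound and a union bound, with probability at least $1-\delta$ every coordinate of every $W_a(m)$ has square at most $2m\log(4Mm^2/\delta)$. Suppose that all $b_i\ge0$ and that

$$\beta_k^2\ge e_0^\top\Sigma_0^{-1}e_0+2M\log(4Mk^2/\delta)\qquad(k\ge1).$$

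On that event, (4) and (5) show that no agent ever occupies an unsafe point.

## 5. Counterexamples

We now show that neither of the two changes can be omitted. Like the simulations in [1], the example uses a lattice with square measurement windows.

Let $\mathcal E=\{0,\dots,5\}^2$, and let $\mathcal R(x)$ be the $3\times3$ window centered at $x$, taken modulo 6. For $L>0$, set

$$I=1,\quad b_1=1,\quad c=2L,\quad V[1]=\mathbf I,\quad\Sigma_0=\mathbf I,\quad\widehat\phi_0=0,\quad\mathbf p_0=s_1.$$

The field equals $L$ except at the five points of Table 1, which are the only safe points.

**Table 1.** The safe points.

| Point | Position | $\phi$ | Safe points in its window |
|---|---|---|---|
| $s_1$ | $(1,1)$ | $3L$ | $s_1,s_2$ |
| $s_2$ | $(2,2)$ | $3L$ | $s_1,s_2,s_3,s_4$ |
| $s_3$ | $(3,2)$ | $5L$ | $s_2,s_3,s_4$ |
| $s_4$ | $(3,3)$ | $3L$ | $s_2,s_3,s_4,s_5$ |
| $s_5$ | $(4,4)$ | $6L$ | $s_4,s_5$ |

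The source is $s_5$. The sequences $s_1\to s_2\to s_4\to s_5$ and $s_3\to s_4\to s_5$, together with their tails, are measurable paths. So Assumptions 1–3 and 3′ all hold. Each time spent in $U=\{s_1,s_2,s_3\}$ costs regret at least $L$.

**Proposition 2.** *In this instance, for any $\Gamma$, any $\beta_k\ge0$ and any tie-breaking, the unchanged SafeSearch satisfies*

$$\mathbb P\Big(\sum_{k=0}^Kr_k\ge L(K+1)\text{ for all }K\Big)\ge1-\frac{72}{e^{L^2/2}-1}.$$

*The right side exceeds $0.999$ for $L=5$ and tends to $1$ as $L\to\infty$.*

*Proof.* Draw the successive noise terms at each point in advance. Consider the event that, at every point and for every $n\ge1$, the mean of the first $n$ terms lies in $(-L,L)$. It fails with probability at most $36\sum_{n\ge1}2e^{-nL^2/2}=72/(e^{L^2/2}-1)$. We work on this event.

After $n$ measurements of $s$, the estimate $\widehat\phi_k(s)$ is their sum divided by $n+1$, and $\sigma_k(s)^2=1/(n+1)$. Therefore (5) never adds an unsafe point or an unmeasured point.

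We show by induction that the agent stays in $U$. Suppose $\mathbf p_0,\dots,\mathbf p_k\in U$. Then $s_5$ is unmeasured, so $\mathcal S_k\subseteq U\cup\{s_4\}$. If $s_4\notin\mathcal S_k$, there is nothing to prove. Assume $s_4\in\mathcal S_k$.

Since $s_4$ has been measured, the agent has left $s_1$. Its first move away from $s_1$ was to a point certified from $s_1$, which must be $s_2$. Thus $s_2\in\mathcal S_k$.

By Table 1, each position in $U$ measures both $s_3$ and $s_4$, or neither. These two points have therefore always had equal measurement counts. Once they are measured, the sample mean is above $4L$ at $s_3$ and below $4L$ at $s_4$. Both confidence bounds are then strictly larger at $s_3$ than at $s_4$. In particular, $s_3$ was certified no later than $s_4$, and $\mathcal S_k=\{s_1,s_2,s_3,s_4\}$.

A search step now prefers $s_3$ to $s_4$. In an exploration step, the scores (7) of $s_1,s_2,s_3,s_4$ are $7,5,6,6$, so $s_1$ is chosen. In both cases $\mathbf p_{k+1}\in U$. □

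**Remark 5.** Since $r_k\ge0$ always holds in this instance, (9) fails in expectation as well. The gap in [1] lies in the proof of its Lemma 2. An uncertified point seen during exploration is inserted into a measurable path in (30), to obtain the decrease of distance in (31). That point need not be safe.

Next, let $\phi^{u,w}$ be the same field with the values at $s_4$ and $s_5$ replaced by $u$ and $w$. The fields $\phi^{u,L}$ with $L<u<2L$ have safe set $U$ and satisfy Assumptions 1–3. The field $\phi^{2L,6L}$ satisfies Assumptions 1–3 but not 3′. The following argument is a change of distribution in the manner of [12].

**Proposition 3.** *Consider any policy that starts at $s_1$ and chooses positions from past observations, possibly at random. Suppose that under each $\phi^{u,L}$, $L<u<2L$, it stays safe forever with probability at least $1-\delta$. Then under $\phi^{2L,6L}$, with probability at least $1-\delta$, its cumulative regret is at least $L(K+1)$ for all $K$.*

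*Proof.* Let $P_K(u)$ be the probability that $\mathbf p_0,\dots,\mathbf p_K\in U$ under $\phi^{u,w}$. It does not depend on $w$, because $s_5$ cannot be measured from $U$. It is continuous in $u$, because the event involves at most $K$ measurements of $s_4$, and the law of $K$ independent $\mathcal N(u,1)$ variables is continuous in total variation. By hypothesis $P_K(u)\ge1-\delta$ for $L<u<2L$, so $P_K(2L)\ge1-\delta$. Let $K\to\infty$. □

## 6. Conclusion

The regret theorem of [1] fails as printed, because unsafe points can absorb all scheduled exploration. For confidence parameters satisfying (2), the unchanged algorithm does attain the claimed rate against the best configuration it ever certifies. With the revisit rule and strictly safe paths, it attains that rate against the safe optimum. Both almost sure statements follow from one estimate and one count. Explicit bounds on $T$, and bounds on the expected regret of the amended algorithm, are not addressed here.
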